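\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{Smooth fixed points in the family of convex representations of a
maximal monotone operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Svaiter proved that every maximal monotone operator on a Banach space
has a convex representation which is fixed by conjugation. We prove
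that this fixed point can be chosen with the largest possible domain
and, in a reflexive space, Fr\'echet differentiable at every point
where at least one representation is. In the interior of its domain,
away from the set where all representations agree, it is of class $C^1$
in reflexive spaces, has a locally Lipschitz derivative in Hilbert
spaces, and is real analytic in finite dimension. The first two
properties characterize these classes of spaces up to isomorphism. In
finite dimension we also determine the points of the graph near which a
fixed point can be of class $C^{k+1}$.
\\
\\
2020 Mathematics Subject Classification: 47H05, 46B20, 26B25
\\
\\
{\sc keywords:} maximal monotone operators, conjugation, convex
functions, differentiability
\end{abstract}

\section{Introduction}

Throughout, $X$ is a real Banach space with dual $X^*$, and
$Z=X\times X^*$ is normed by $\|(x,x^*)\|^2=\|x\|^2+\|x^*\|^2$. For
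$z=(x,x^*)$ and $w=(y,y^*)$ put
\[
 \Phi(z,w):=\la x,y^*\ra+\la y,x^*\ra,\qquad
 \pi(z):=\la x,x^*\ra=\tfrac12\Phi(z,z).
\]
The map $z\mapsto\Phi(z,\cdot)$ is a linear isometry of $Z$ into $Z^*$.
It is onto exactly when $X$ is reflexive. Operators from $X$ to $X^*$
are regarded as subsets of $Z$. Such a set $T$ is \emph{monotone} when
$\pi(z-w)\geq0$ for all $z,w\in T$, and \emph{maximal monotone} when,
in addition, no larger set is monotone. We fix a maximal monotone $T$.

Fitzpatrick~\cite{fitz} introduced the family $\ch(T)$ of \emph{convex
representations} of $T$. These are the lower semicontinuous convex
functions $h$ on $Z$ such that $h\geq\pi$, with equality on $T$. The
family has a largest element $\sigma_T$ and a smallest element
\[
 \varphi_T(z)=\sup_{c\in T}\ \Phi(z,c)-\pi(c).
\]
For any $g:Z\to\overline{\R}$ define
\[
 \J g(z):=\sup_{w\in Z}\ \Phi(z,w)-g(w).
\]
The map $\J$ reverses order, $\J^2g\leq g$, and $\J^3=\J$. Burachik and
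Svaiter~\cite{bs02} showed that $\J$ maps $\ch(T)$ into itself; in
particular $\J\sigma_T=\varphi_T$. When $T=\partial f$, the
representation $f(x)+f^*(x^*)$ is a fixed point of $\J$.
Svaiter~\cite{sv} found fixed points for every $T$. Write
\[
 \ch_a(T):=\{h\in\ch(T)\,|\,h\geq\J h\},\qquad
 L(h):=\{g\in\ch_a(T)\,|\,g\leq h\},
\]
so that $\sigma_T\in\ch_a(T)$.

\begin{theorem}[Svaiter]\label{th:sv}
For each $h\in\ch_a(T)$ the family $L(h)$ has minimal elements, and
these are the fixed points of $\J$ which belong to $L(h)$.
\end{theorem}

Other existence proofs are due to Penot~\cite{penot} and
Ghoussoub~\cite{gh}, and Marques Alves and Svaiter~\cite{mas} treated
general couplings. In reflexive spaces, explicit fixed points were
given by Penot and Z\u{a}linescu~\cite{pz}, under a qualification
condition, and by Bauschke and Wang~\cite{bw} in general.

A fixed point plays the role of a potential for $T$, so one would like
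it to be smooth. The constructions above do not ensure this. Bauschke,
Wang and Yao~\cite{bwy} found a fixed point for the identity of $\R$
which is infinite on a half plane. They also showed that, for
$T=\partial(-\ln)$, the fixed points of \cite{pz} and \cite{bw} are
infinite at some points near which $\varphi_T$ is analytic. The closest
positive result known to us is that of Armstrong and
Mourrat~\cite[Theorem 2.9]{am}: a Lipschitz, strongly monotone map of
$\R^n$ has a fixed point which is uniformly convex and of class
$C^{1,1}$.

Our purpose is to show that, for every $T$, the fixed point in
Theorem~\ref{th:sv} can be chosen without avoidable singularities. Take
$h=\sigma_T$ for simplicity. In any Banach space we obtain a fixed
point which is finite wherever $\varphi_T$ is, and which lies strictly
between $\varphi_T$ and $\J\varphi_T$ wherever these differ. If $X$ is
reflexive, it is Fr\'echet differentiable at every point where some
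element of $\ch(T)$ is. On the open set
$\{\varphi_T<\sigma_T\}\cap\inte\dom\varphi_T$ it is of class $C^1$ if
$X$ is reflexive, locally $C^{1,1}$ if $X$ is a Hilbert space, and real
analytic if $X=\R^n$ (Theorem~\ref{th:main}). No regularity of $T$ is
assumed, and the first two hypotheses on $X$ are necessary
(Theorem~\ref{th:converse}). In Section~3 we show that, in $\R^n$, a
fixed point can be $C^{k+1}$ near a point of the graph if and only if
$T$ is $C^k$ there with positive definite derivative.

We shall use \v{S}mulian's criterion in the following form
(see \cite{ar,dgz}). If $\J g$ is finite near $z$, then it is Fr\'echet
differentiable at $z$ if and only if every maximizing sequence of
$\Phi(z,\cdot)-g$ converges. In that case the derivative is
$\Phi(w,\cdot)$, where $w$ is the common limit. The symbol $C^\omega$
means real analytic, and $k+1=k$ for $k=\infty,\omega$.

\section{Proof of the Main Theorem}

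Fix $h\in\ch_a(T)$ and define
\[
 \ell:=\J h,\qquad u:=\J^2h,\qquad \kappa:=\ell-\pi\geq0 .
\]
Then $\ell\leq u\leq h$, $\J\ell=u$ and $\J u=\ell$. The fixed points
in $L(h)$ are the functions $g=\J g$ with $\ell\leq g\leq u$. If $X$ is
reflexive, then $u=h$. Put
\[
 D:=\dom\ell,\qquad K:=\{z\in D\,|\,\ell(z)=u(z)\},
\]
\[
 U:=D\setminus K,\qquad \Omega:=U\cap\inte D .
\]
The set $K$ contains $T$, and on $K$ the value of a fixed point is
forced. The set $\Omega$ is open, since $\ell$ is continuous on
$\inte D$. We call a fixed point $g\in L(h)$ \emph{tight} if
\begin{itemize}
\item[(T1)] $\ell<g<u$ on $U$, and hence $\dom g=D$;
\item[(T2)] for each $b\in K$ we have $\partial g(b)=\partial\ell(b)$,
and $g$ is Fr\'echet differentiable at $b$ if $\ell$ is.
\end{itemize}

\begin{proposition}\label{pr:tangent}
Let $g\in L(h)$ be a fixed point such that
\begin{equation}\label{eq:tangent}
 g(b+t(c-b))\leq\ell(b)+t(\ell(c)-\ell(b))
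   +t^2\big(2\kappa(c)+\|c-b\|^2\big)
\end{equation}
for all $b\in K$, $c\in D$ and $t\in[0,1/2]$. Then $g$ satisfies
{\rm(T2)}.
\end{proposition}
\begin{proof}
Since $g\geq\ell$ and $g(b)=\ell(b)$, we have
$\partial\ell(b)\subseteq\partial g(b)$. If $\xi\in\partial g(b)$, then
\eqref{eq:tangent} with $t\to0$ gives $\xi(c-b)\leq\ell(c)-\ell(b)$.
So $\xi\in\partial\ell(b)$.

Suppose that $\ell$ has Fr\'echet derivative $\xi$ at $b$. Given
$\ve>0$, choose $\rho>0$ with $\ell(c)-\ell(b)-\xi(c-b)\leq\ve\rho$ on
the sphere $\|c-b\|=\rho$. On this sphere $\kappa$ is bounded. Hence,
for some $C$ and all $\|d\|\leq\rho/2$,
\[
 0\leq g(b+d)-g(b)-\xi(d)\leq\ve\|d\|+C\|d\|^2 .\qedhere
\]
\end{proof}

Theorem~\ref{th:sv} will be applied as follows. Suppose that
$g:Z\to(-\infty,+\infty]$, not necessarily convex, satisfies
\begin{equation}\label{eq:pair}
 g\leq h,\qquad g(z)+g(w)\geq\Phi(z,w)\quad\forall z,w\in Z .
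\end{equation}
Then $g\geq\J g$, so $h\geq\J^2g\geq\J g\geq\J h$. It follows that
$\J^2g\in\ch_a(T)$. Therefore \emph{some fixed point in $L(h)$ lies
below $g$}.

\begin{proposition}\label{pr:h1}
There is a tight fixed point $h_1\in L(h)$ such that
\begin{equation}\label{eq:key}
 h_1((1-t)b+tc)\leq(1-t)u(b)+t\ell(c)+t^2\kappa(c)
\end{equation}
for all $b\in\dom u$, $c\in D$ and $t\in[0,1]$.
\end{proposition}
\begin{proof}
Take $c,c'\in D$ and $t,s\geq0$. We claim that
\begin{equation}\label{eq:bs}
 ts\,\Phi(c,c')\leq ts\,(\ell(c)+\ell(c'))+t^2\kappa(c)+s^2\kappa(c').
\end{equation}
This is a form of an inequality of Burachik and Svaiter~\cite{bs99}.
For $t+s>0$ it is obtained on multiplying
\[
 \pi\Big(\frac{tc+sc'}{t+s}\Big)\leq\ell\Big(\frac{tc+sc'}{t+s}\Big)
 \leq\frac{t\ell(c)+s\ell(c')}{t+s}
\]
by $(t+s)^2$ and expanding.

Let $g(z)$ be the infimum of the right hand side of \eqref{eq:key} over
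all ways of writing $z=(1-t)b+tc$. Then $\ell\leq g\leq u$. Take two
such expressions $z=(1-t)b+tc$ and $z'=(1-s)b'+sc'$, and expand
$\Phi(z,z')$. Using \eqref{eq:bs} together with
\[
 \Phi(b,b')\leq u(b)+u(b'),\quad \Phi(b,c')\leq u(b)+\ell(c'),\quad
 \Phi(c,b')\leq\ell(c)+u(b'),
\]
we get
\[
 \Phi(z,z')\leq\big[(1-t)u(b)+t\ell(c)+t^2\kappa(c)\big]
 +\big[(1-s)u(b')+s\ell(c')+s^2\kappa(c')\big].
\]
So $g$ satisfies \eqref{eq:pair}, and there is a fixed point
$h_1\leq g$. It satisfies \eqref{eq:key}, hence \eqref{eq:tangent} and
(T2). The case $t=1$ shows that $h_1$ is finite on $D$.

Let $a\in U$. If $u(a)=+\infty$, then $h_1(a)<u(a)$. Otherwise the same
inequality follows from \eqref{eq:key} with $b=c=a$ and small $t>0$.
Since $\J\ell(a)>\ell(a)$, there is $c\in D$ with
$\delta:=\Phi(a,c)-\ell(c)-\ell(a)>0$. By $h_1=\J h_1$ and
\eqref{eq:key},
\[
 h_1(a)\geq(1-t)\big(\Phi(a,b)-u(b)\big)
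  +t\big(\Phi(a,c)-\ell(c)\big)-t^2\kappa(c).
\]
The supremum over $b$ gives $h_1(a)\geq\ell(a)+t\delta-t^2\kappa(c)$,
which exceeds $\ell(a)$ for small $t>0$.
\end{proof}

\emph{From here until the statement of Theorem~\ref{th:main}, $X$ is
reflexive and $\inte D\neq\emptyset$.} For a convex function $g$ and
$b,z\in\dom g$, write
\[
 \Delta g(b,z):=\tfrac12g(b)+\tfrac12g(z)-g\big(\tfrac{b+z}2\big)\geq0 .
\]
Let $Q:=\frac12\|\cdot\|^2$, so that $\J Q=Q$. Neither $\J$ nor
$\ch(T)$ depends on the choice of an equivalent norm. By the renorming
theorems of Troyanski and Asplund (see \cite{dgz}), we may assume that
the norms of $X$ and $X^*$ are both locally uniformly convex. Then
\begin{equation}\label{eq:lur}
 \Delta Q(b,z_n)\to0\ \Longrightarrow\ z_n\to b .
\end{equation}
We now insert between $\ell$ and $h_1$ a function which inherits this
property on $U$.

\begin{proposition}\label{pr:f}
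There are a lower semicontinuous convex function $f$ and a function
$\mu:D\to[0,1)$ with the following properties.
\begin{itemize}
\item[\rm(a)] $\max\{\ell,h_1-1\}\leq f\leq h_1$, and on $U$ we have
$f>\ell$ and $\mu>0$.
\item[\rm(b)] For each bounded $B\subseteq D$ there is $\gamma>0$ such
that $\Delta f(b,z)\geq\gamma\,\mu(b)^2\Delta Q(b,z)$ for all
$b,z\in B$.
\item[\rm(c)] If $b_n\to b$ in $D$ and $f(b_n)\to f(b)$, then
$\mu(b_n)\to\mu(b)$.
\end{itemize}
\end{proposition}
\begin{proof}
We have $h_1\leq C$ on some ball of center $c$ and radius $\delta>0$.
So $h_1(z)=\J h_1(z)\geq\Phi(c,z)+\delta\|z\|-C$, and the convex
function
\[
 r(z):=\Phi(c,z)+\delta\sqrt{1+\|z\|^2}-C-\delta-1
\]
satisfies $r\leq h_1-1$. The function
$s\mapsto\sqrt{1+s^2}-\frac12(1+\rho^2)^{-3/2}s^2$ is convex and
nondecreasing on $[0,\rho]$. Hence
\begin{equation}\label{eq:r}
 \Delta r(b,z)\geq\delta(1+\rho^2)^{-3/2}\Delta Q(b,z)
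 \quad\text{if }\|b\|,\|z\|\leq\rho .
\end{equation}
Let $f_0:=\max\{\ell,h_1-1\}$ and define
\[
 f_\lambda:=(1-\lambda)^2f_0+2\lambda(1-\lambda)h_1+\lambda^2r
 \quad(0<\lambda<1),\qquad f:=\sup_{0\leq\lambda<1}f_\lambda .
\]
These functions are convex and lower semicontinuous, and
$f_0\leq f\leq h_1$. On $D$ put $\alpha:=h_1-f_0\geq0$,
$\beta:=h_1-r\geq1$ and $\mu:=\alpha/(\alpha+\beta)$. Completing the
square,
\[
 f_\lambda=h_1-\frac{\alpha\beta}{\alpha+\beta}
   -(\alpha+\beta)(\lambda-\mu)^2 .
\]
Therefore, for $z\in D$,
\begin{equation}\label{eq:square}
 f(z)=f_{\mu(z)}(z),\qquad f(z)-f_\lambda(z)\geq(\lambda-\mu(z))^2 .
\end{equation}
By (T1), $\mu>0$ on $U$, and the case $\lambda=0$ completes the proof
of (a).

Take $b,z\in D$ and $\lambda=\mu((b+z)/2)$. By \eqref{eq:square},
\[
 \Delta f(b,z)\geq\tfrac12(\lambda-\mu(b))^2+\lambda^2\Delta r(b,z)
 \geq\tfrac18\mu(b)^2\min\{1,\Delta r(b,z)\}.
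\]
For the last step, distinguish whether $\lambda\leq\mu(b)/2$ or not.
As $\Delta Q$ is bounded on bounded sets, (b) follows from
\eqref{eq:r}. Finally,
$(\mu(b)-\mu(b_n))^2\leq f(b_n)-f_{\mu(b)}(b_n)$, and (c) follows from
the lower semicontinuity of $f_{\mu(b)}$.
\end{proof}

To turn $f$ into a fixed point we use the average of Bauschke and
Wang~\cite{bw}. The idea of averaging in order to combine a property of
a convex function with the dual property goes back to
Asplund~\cite{asp}. For lower semicontinuous convex $g_1,g_2$ between
$\ell$ and $u$, let
\begin{equation}\label{eq:M}
 M(g_1,g_2)(z):=\min_{w\in Z}\ \tfrac12g_1(z+w)+\tfrac12g_2(z-w)+Q(w).
\end{equation}
The expression minimized is at least $\ell(z)+Q(w)$. So the minimum is
attained, and
\begin{equation}\label{eq:Mb}
 \ell\leq M(g_1,g_2)\leq\tfrac12(g_1+g_2),\qquad
 g_2(z)>\ell(z)\Rightarrow M(g_1,g_2)(z)>\ell(z).
\end{equation}
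Moreover $M$ is symmetric and $\J M(g_1,g_2)=M(\J g_1,\J g_2)$
\cite{bw}. Indeed, the first two terms in \eqref{eq:M}, as a function
of $(z,w)$, have $\Phi$-conjugate
$\frac12\J g_1(a+v)+\frac12\J g_2(a-v)$ at $(a,v)$, and Fenchel's
duality theorem applies because $Q$ is continuous. Define
\[
 h_2:=M(f,\J f).
\]

\begin{proposition}\label{pr:h2}
The function $h_2$ is a tight fixed point in $L(h)$, and it is of class
$C^1$ on $\Omega$.
\end{proposition}
\begin{proof}
Since $\J^2f=f$, we have $\J h_2=h_2$. Proposition~\ref{pr:f}(a) gives
$h_1\leq\J f\leq\min\{u,h_1+1\}$. So $h_2\in L(h)$ and (T1) holds, by
\eqref{eq:Mb}. For $b\in K$, $c\in D$ and $w=t(c-b)$,
\[
 h_2(b+w)\leq\tfrac12h_1(b+2w)+\tfrac12\ell(b)+Q(w).
\]
With \eqref{eq:key}, this gives \eqref{eq:tangent}, and hence (T2).

Let $b\in U$, let $w$ attain the minimum defining $h_2(b)$, and put
$b_1=b+w$, $b_2=b-w$. Both points are in $D$. We claim that $b_1\in U$.
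Suppose that $b_1\in K$, so that $f$, $\J f$, $\ell$ and $u$ agree at
$b_1$. By \eqref{eq:key} and convexity, for $0<t<1$,
\begin{align*}
 f((1-t)b_1+tb_2)&\leq(1-t)f(b_1)+t\J f(b_2)+t^2\kappa(b_2),\\
 \J f((1-t)b_2+tb_1)&\leq(1-t)\J f(b_2)+tf(b_1).
\end{align*}
Comparing $w$ with $(1-2t)w$ in \eqref{eq:M}, we obtain
$4t(1-t)Q(w)\leq\frac12t^2\kappa(b_2)$. Hence $w=0$ and $b=b_1\in K$, a
contradiction.

Next we show that, for $b\in U$ and a bounded sequence $(z_n)$ in $D$,
\begin{equation}\label{eq:rot}
 \Delta h_2(b,z_n)\to0\ \Longrightarrow\ z_n\to b .
\end{equation}
Let $w_n$ attain the minimum at $z_n$. Using $(w+w_n)/2$ in
\eqref{eq:M} at the midpoint,
\[
 \Delta h_2(b,z_n)\geq\tfrac12\Delta f(b_1,z_n+w_n)+\Delta Q(w,w_n).
\]
By \eqref{eq:lur}, $w_n\to w$. Since $\mu(b_1)>0$,
Proposition~\ref{pr:f}(b) and \eqref{eq:lur} give $z_n+w_n\to b_1$.
This proves \eqref{eq:rot}.

Now let $a\in\Omega$. As $\J h_2$ is bounded above near $a$, the
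function $h_2-\Phi(a,\cdot)$ is coercive. It has a minimizer $b\in D$,
and $h_2(a)+h_2(b)=\Phi(a,b)$. If $b$ were in $K$, we would have
$h_2(a)=\Phi(a,b)-u(b)\leq\ell(a)$, contrary to (T1). So $b\in U$. Any
minimizing sequence $(z_n)$ is bounded and satisfies
$\Delta h_2(b,z_n)\to0$, so it converges to $b$. By \v{S}mulian's
criterion, $h_2$ is Fr\'echet differentiable at $a$. A convex function
which is Fr\'echet differentiable on an open set is $C^1$ there.
\end{proof}

\emph{Suppose now that $X=X^*$ is a Hilbert space}, and use its Hilbert
norm in the construction above. Let $R(x,x^*):=(x^*,x)$, so that
$\Phi(z,w)=\la Rz,w\ra$. For a proper lower semicontinuous convex $g$
on $Z$ define
\[
 E_g(v):=\min_{z\in Z}\big\{2g(z)+\|v-z\|^2\big\}-\tfrac12\|v\|^2 .
\]
We restate some results of Moreau~\cite{mor} in this normalization. The
map $g\mapsto E_g$ is a bijection onto the class $\ce$ of
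differentiable functions with $1$-Lipschitz gradient. We have
$g\leq g'$ if and only if $E_g\leq E_{g'}$, and $E_{g+C}=E_g+2C$ for
constants $C$. The minimizer $z=\prox_g(v)$ is characterized by
$v-z\in\partial g(z)$, and
\begin{equation}\label{eq:moreau}
 \prox_g(v)=\tfrac12\big(v-\nabla E_g(v)\big),\qquad
 E_{\J g}=-E_g\circ R .
\end{equation}
Thus $g=\J g$ if and only if $E_g$ is \emph{odd}, by which we mean
$E_g\circ R=-E_g$. The parallelogram law gives the known identity
(see \cite{bglw})
\begin{equation}\label{eq:av}
 E_{M(g_1,g_2)}=\tfrac12(E_{g_1}+E_{g_2}).
\end{equation}
We call $E\in\ce$ \emph{strict at $v$} if $\nabla E$ has Lipschitz
constant less than $1$ on a neighborhood of $v$, and strict on a set if
it is strict at each of its points.

The set $V:=\{E_\ell<E_u\}$ is open and $R$-invariant, and
\begin{equation}\label{eq:V}
 Z\setminus V=\{b+s\,|\,b\in K,\ s\in\partial\ell(b)\}.
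\end{equation}
Indeed, at a zero of $E_u-E_\ell\geq0$ the two gradients agree. Hence
the two proximal points agree, and $\ell=u$ at that point. The reverse
inclusion holds because $\partial\ell(b)\subseteq\partial u(b)$ for
$b\in K$.

\begin{proposition}\label{pr:transfer}
Let $g$ be proper, convex and lower semicontinuous.
\begin{itemize}
\item[\rm(a)] If $E_g$ is strict at $v$, then $g$ has a Lipschitz
gradient near $\prox_g(v)$. If moreover $X=\R^n$ and $E_g$ is $C^{k+1}$
near $v$, with $k\in\{1,2,\dots,\infty,\omega\}$, then $g$ is $C^{k+1}$
near $\prox_g(v)$, with positive definite Hessian.
\item[\rm(b)] If $\ell\leq g\leq u$, $\dom g=D$ and $E_g$ is strict on
$V$, then $\Omega\subseteq\prox_g(V)$, and $\partial g=\partial\ell$ on
$K$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) By \eqref{eq:moreau} and the contraction principle, $\prox_g$ maps
a neighborhood of $v$ onto an open set and has a Lipschitz inverse
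there. Then $z\mapsto\prox_g^{-1}(z)-z$ is a Lipschitz selection of
$\partial g$, so it is the gradient of $g$. The rest follows from the
inverse function theorem, which gives
$\nabla^2g=(I+\nabla^2E_g)(I-\nabla^2E_g)^{-1}$ at corresponding
points.

(b) On $K$ we have $\partial\ell\subseteq\partial g$. So $\prox_g$ maps
each point $b+s$ in \eqref{eq:V} to $b\in K$. A point of $\Omega$ has a
subgradient and is not in $K$, so it lies in $\prox_g(V)$. Now let
$b\in K$ and $s\in\partial g(b)$. If $b+s\notin V$, the preceding
remark gives $s\in\partial\ell(b)$. If $b+s\in V$, then $g$ is
differentiable near $b$ by (a). In that case $b\in\inte D$ and
$\emptyset\neq\partial\ell(b)\subseteq\partial g(b)=\{s\}$.
\end{proof}

\begin{proposition}\label{pr:strict}
On $V$, the function $E_{h_2}$ is strict and $E_\ell<E_{h_2}<E_u$.
\end{proposition}
\begin{proof}
Write $P=\prox_f$, and let $v_0\in V$, $b_0=P(v_0)$. If $b_0\in K$,
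then $v_0-b_0\in\partial f(b_0)\subseteq\partial h_1(b_0)
=\partial\ell(b_0)$, contrary to \eqref{eq:V}. So $b_0\in U$. Hence
$f(b_0)>\ell(b_0)$ and $E_f(v_0)>E_\ell(v_0)$. By \eqref{eq:moreau} we
also have $E_{\J f}<E_u$ on $V$. The two inequalities now follow from
\eqref{eq:av}.

Both $P$ and $f\circ P$ are continuous, the latter because $E_f$ is. By
Proposition~\ref{pr:f}(c), $\mu\circ P$ is bounded away from zero near
$v_0$. Let $v,v'$ be near $v_0$, and put $b=P(v)$, $b'=P(v')$. The
subgradient inequalities at $b$ and $b'$, and
Proposition~\ref{pr:f}(b), give
\[
 \la(v-b)-(v'-b'),b-b'\ra\geq4\Delta f(b,b')\geq\gamma'\|b-b'\|^2
\]
with a constant $\gamma'>0$. So, for some $\theta<1$, the monotone map
$P$ is $\theta$-Lipschitz near $v_0$, and likewise near $Rv_0\in V$. By
\eqref{eq:moreau} and \eqref{eq:av}, $\nabla E_{h_2}=RPR-P$. Hence, on
a ball around $v_0$,
\[
 |\la\nabla E_{h_2}(v)-\nabla E_{h_2}(v'),v-v'\ra|\leq\theta\|v-v'\|^2 .
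\]
For a gradient, this inequality implies the Lipschitz constant
$\theta$. To see this, restrict the function to a plane, mollify, and
use the symmetry of the Hessian.
\end{proof}

\emph{Finally, let $X=\R^n$.} We use the orthonormal coordinates
$p=(x+x^*)/\sqrt2$ and $q=(x-x^*)/\sqrt2$. Then $R(p,q)=(p,-q)$ and
$\pi(p,q)=\frac12(|p|^2-|q|^2)$. Let $\Lambda:=\{q=0\}$. By Minty's
theorem~\cite{minty} there is a $1$-Lipschitz $F:\R^n\to\R^n$ such that
\[
 T=\{a_p\,|\,p\in\R^n\},\qquad a_p:=\tfrac12(p,-F(p)).
\]
If $g\in\ch(T)$, then $g\geq\varphi_T$ gives $Ra_p\in\partial g(a_p)$.
Since $a_p+Ra_p=(p,0)$, we have $V\cap\Lambda=\emptyset$ and
\begin{equation}\label{eq:jet}
 \nabla E_g(p,0)=(0,F(p)).
\end{equation}
Conversely, suppose that $E_g$ is odd. Then $g=\J g\geq\pi$ and $E_g=0$
on $\Lambda$. If \eqref{eq:jet} holds at a given $p$, then
$\prox_g(p,0)=a_p$, and $E_g(p,0)=0$ reads $g(a_p)=\pi(a_p)$. So the
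fixed points in $\ch(T)$ correspond to the odd elements of $\ce$
satisfying \eqref{eq:jet} for all $p$. The encoding of a Lipschitz map
by the jet \eqref{eq:jet} appears in the work of Azagra, Le Gruyer and
Mudarra~\cite{alm} on Kirszbraun's theorem.

Suppose that $F$ is $C^k$ near $p_0$, $k\geq1$. Let $\nu$ be an even,
smooth, compactly supported probability density on $\R^n$. Near
$(p_0,0)$ we use the standard extension
\begin{equation}\label{eq:G}
 G(p,q):=\sum_{j=1}^n q_j\int F_j(p+q_js)\,\nu(s)\,ds .
\end{equation}
Integration by parts gives
\begin{align*}
 \partial_{p_i}G&=-\sum_j\int F_j(p+q_js)\,\partial_i\nu(s)\,ds,\\
 \partial_{q_j}G&=\int F_j(p+q_js)\,
    \big(\nu(s)-\operatorname{div}(s\nu(s))\big)\,ds .
\end{align*}
So $G$ is of class $C^{k+1}$ (for $k=\omega$ we only need $C^\infty$).
It is odd, and $\nabla G(p,0)=(0,F(p))$. By oddness, the diagonal
blocks of its Hessian vanish on $\Lambda$. Hence
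$\|\nabla^2G(p_0,0)\|=\|F'(p_0)\|$.

In the next proposition, the case $W\cap\Lambda=\emptyset$ is a
standard patching argument (compare \cite{gw}), and it suffices for the
main theorem. The general case is needed in Section~3.

\begin{proposition}\label{pr:smooth}
Let $E\in\ce$ be odd, satisfy \eqref{eq:jet} for all $p$, and be strict
on an open $R$-invariant set $W$. Let
$k\in\{1,2,\dots,\infty,\omega\}$, and assume that $F$ is $C^k$ on
$\{p\,|\,(p,0)\in W\}$. Let $\eta:W\to(0,1]$ be continuous. Then there
is an odd $\tilde E\in\ce$ satisfying \eqref{eq:jet} for all $p$, which
is strict and $C^{k+1}$ on $W$ and analytic on $W\setminus\Lambda$,
with $|\tilde E-E|\leq\eta$ on $W$ and $\tilde E=E$ outside $W$.
\end{proposition}
\begin{proof}
Decreasing $\eta$, assume that $\eta\circ R=\eta$ and
$\eta\leq\dist(\cdot,Z\setminus W)^2$. Call $A\in C^2(W)$ \emph{good}
if
\[
 \|\nabla^2A\|<1,\qquad |A-E|+\|\nabla A-\nabla E\|<\eta
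 \qquad\text{on }W,
\]
and $A-E$ vanishes together with its gradient on $W\cap\Lambda$. It is
enough to find a good $A$ with the stated smoothness. Indeed,
$\frac12(A-A\circ R)$ is then good too. Its extension $\tilde E$ by $E$
is $C^1$ on $Z$, with $\nabla\tilde E=\nabla E$ outside $W$. Splitting
a segment at its first and last points outside $W$, if there are any,
shows that $\nabla\tilde E$ is $1$-Lipschitz. In Steps 1 and 2, read
$C^\infty$ for $C^\omega$.

\emph{Step 1.} Each $v\in W$ is the center of a ball $B\subseteq W$
with the following property. For some $\theta<1$, $E$ is a limit in
$C^1(B)$ of $C^{k+1}$ functions whose Hessians have norm at most
$\theta$, and which have the same values and gradients as $E$ on
$B\cap\Lambda$.

If $v\notin\Lambda$, take a small $B$ disjoint from $\Lambda$, and use
the mollifications $E^\tau$ of $E$. Let $v=(p_0,0)$. Strictness gives
$\|F'(p_0)\|<1$. Choose $B$ so that $\nabla E$ and $\nabla G$ are
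$\theta_0$-Lipschitz on a larger ball, with $\theta_0<1$. On $B$ we
have $\|\nabla(G-E)\|\leq2|q|$ and $|G-E|\leq|q|^2$. Given $\gamma>0$,
there is a smooth $\chi=\chi(q)$ with values in $[0,1]$, equal to $1$
near $q=0$ and to $0$ for $|q|\geq\gamma$, such that
\[
 \|\nabla\chi\|\leq\gamma/|q|,\qquad\|\nabla^2\chi\|\leq\gamma/|q|^2 .
\]
One may take $\chi=\psi(\ve\log|q|)$ with $\ve$ small, where $\psi=1$
on $(-\infty,-2]$ and $\psi=0$ on $[-1,\infty)$. By the product rule,
for small $\tau$ the Hessian of $\chi G+(1-\chi)E^\tau$ has norm at
most $\theta_0+6\gamma$ on $B$. This function equals $G$ near
$\Lambda$. It tends to $E$ in $C^1(B)$ as $\tau\to0$ and then
$\gamma\to0$.

\emph{Step 2.} Take a locally finite smooth partition of unity
$(\zeta_i)_{i\geq1}$ on $W$, with compact supports in balls $B_i$ as in
Step 1. Let $\theta_i$ be the constant of $B_i$, let $A_i$ be one of
its approximants, and put $A=\sum\zeta_iA_i$, $e_i=A_i-E$. Then
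$A-E=\sum\zeta_ie_i$ and
\[
 \nabla^2A=\sum_i\zeta_i\nabla^2A_i+\sum_i\big(\nabla\zeta_i\otimes
 \nabla e_i+\nabla e_i\otimes\nabla\zeta_i+e_i\nabla^2\zeta_i\big).
\]
Choose $e_i$ so small in $C^1$ that
$|\zeta_ie_i|+\|\nabla(\zeta_ie_i)\|<2^{-i}\eta$, and that the $i$-th
term of the last sum has norm less than
$2^{-i}(1-\sum_j\zeta_j\theta_j)$. Then $A$ is good and $C^{k+1}$.

\emph{Step 3.} We use Whitney's theorem~\cite[Lemma 6]{wh}: if $A$ is
$C^m$ on an open set $O$, $m\leq\infty$, and $\ve$ is positive and
continuous on $O$, then there is an analytic $A'$ on $O$ with
$|\partial^\alpha(A'-A)|<\ve$ wherever $|\alpha|\leq\min\{m,1/\ve\}$.

If $k\neq\omega$, apply it with $O=W\setminus\Lambda$, $m=k+1$ and a
sufficiently small $\ve\leq|q|^2$. Each derivative of $A'-A$ of order
at most $k+1$ is $O(|q|^2)$ near $\Lambda$. So $A'$, extended by $A$ to
$W\cap\Lambda$, is $C^{k+1}$ and good.

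Let $k=\omega$. By Cartan's theorem~\cite{car}, an analytic function on
a closed analytic submanifold of $W$ extends analytically to $W$. So
$F$ extends from $W\cap\Lambda$ to an analytic $\hat F:W\to\R^n$. The
function $A-\la\hat F,q\ra$ vanishes with its gradient on
$W\cap\Lambda$. By Taylor's formula and a partition of unity,
\[
 A=\la\hat F,q\ra+\sum_{i,j}q_iq_jA_{ij},\qquad A_{ij}\in C^\infty(W).
\]
Replacing the $A_{ij}$ by sufficiently close analytic functions, given
by Whitney's theorem on $W$, we obtain a good analytic function.
\end{proof}

We now drop the standing assumptions on $X$ and $D$.

\begin{theorem}\label{th:main}
Let $T$ be maximal monotone on a real Banach space $X$, and let
$h\in\ch_a(T)$. There is $h_0\in L(h)$ with $h_0=\J h_0$ and the
following properties.
\begin{itemize}
\item[\rm(i)] $h_0$ is tight. In particular, $\dom h_0=\dom\J h$, and
$\J h<h_0<\J^2h$ wherever $\J h<\J^2h$.
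\item[\rm(ii)] If $X$ is reflexive, then $h_0$ is of class $C^1$ on
$\Omega$. Moreover, $h_0$ is Fr\'echet differentiable at every point at
which some $g\in\ch(T)$ with $\J h\leq g\leq h$ is Fr\'echet
differentiable.
\item[\rm(iii)] If $X$ is isomorphic to a Hilbert space, then the
derivative of $h_0$ is locally Lipschitz on $\Omega$.
\item[\rm(iv)] If $X$ is finite dimensional, then $h_0$ is real
analytic on $\Omega$, with positive definite Hessian.
\end{itemize}
\end{theorem}
\begin{proof}
If $X$ is not reflexive or $\inte D=\emptyset$, take $h_0=h_1$.
Otherwise, if $X$ is infinite dimensional, take $h_0=h_2$, built with a
Hilbert norm when one is available. In these cases (i), the first
assertion of (ii), and (iii) follow from Propositions \ref{pr:h1},
\ref{pr:h2}, \ref{pr:transfer} and \ref{pr:strict}.

In the remaining case apply Proposition~\ref{pr:smooth} with
$E=E_{h_2}$, $W=V$ and
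$\eta=\min\{1,\frac12(E-E_\ell),\frac12(E_u-E)\}$. Let $h_0$ be the
fixed point with $E_{h_0}=\tilde E$. By \eqref{eq:av},
\[
 M(\ell,h_2)\leq h_0\leq M(h_2,u),\qquad h_0\leq h_2+\tfrac12 .
\]
So $h_0\in L(h)$ and (T1) holds, by \eqref{eq:Mb}.
Proposition~\ref{pr:transfer} gives (iv), hence (iii) and the first
assertion of (ii). It also gives $\partial h_0=\partial\ell$ on $K$.
This implies (T2), because in finite dimension a convex function with a
unique subgradient at a point is differentiable there.

It remains to prove the second assertion of (ii). Here $u=h$. Let $g$
be Fr\'echet differentiable at $z$. Then $z\in\inte D$, so $z\in\Omega$
or $z\in K$. Only the second case needs an argument. There the convex
function $\ell$ lies below $g$ and agrees with it at $z$. So $\ell$ is
Fr\'echet differentiable at $z$, and (T2) applies.
\end{proof}

For $h=\sigma_T$, the function $g$ in (ii) ranges over all of $\ch(T)$.

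When $X=\R^n$, the interior in (iv) may be replaced by the relative
interior. To see this, take $c\in T$. The transformation
$g\mapsto g(\cdot+c)-\Phi(\cdot,c)-\pi(c)$ commutes with $\J$, so we
may assume $0\in T$. Let $Y$ be the span of $D$ and $N$ its
$\Phi$-orthogonal. Both $u=\J\ell$ and $\ell=\J u$ are invariant under
translations by $N$, and $u(0)=0$ gives $N\subseteq Y$. The form
induced by $\Phi$ on $Y/N$ is nondegenerate of signature $(m,m)$, where
$m=n-\dim N$. So $Y/N$ is a copy of $\R^m\times\R^m$, in which $T/N$ is
maximal monotone and $D/N$ has interior points. Apply the theorem
there, lift the result to $Y$, and extend it by $+\infty$. This gives a
fixed point in $L(h)$ whose restriction to $Y$ is analytic on
$U\cap\operatorname{ri}D$.

The hypotheses on $X$ in (ii) and (iii) cannot be weakened. The proof
adapts classical arguments about smooth norms; see \cite{dgz,fwz}.

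\begin{theorem}\label{th:converse}
Assume that $D=Z$ and $U\neq\emptyset$, and let $g\in L(h)$ be any
fixed point. If $g$ is Fr\'echet differentiable on $\Omega=U$, then $X$
is reflexive. If its derivative is also locally Lipschitz there, then
$X$ is isomorphic to a Hilbert space.
\end{theorem}
\begin{proof}
There is a point $a$ with $g(a)>\ell(a)$, since otherwise
$\ell=g=\J g=u$. Clearly $a\in U$. By \v{S}mulian's criterion, all
derivatives of $g$ on $U$ lie in the closed subspace
$\hat Z=\{\Phi(w,\cdot)\,|\,w\in Z\}$ of $Z^*$. In particular
$g'(a)=\Phi(b,\cdot)$, with $g(a)+g(b)=\Phi(a,b)$. Here $b\in U$,
because $b\in K$ would give $g(a)\leq\ell(a)$. Put
\[
 \psi(z):=g(a+z)-g(a)-\Phi(b,z)\geq0 .
\]
The criterion, applied at $b$, shows that $\psi(z_n)\to0$ implies
$z_n\to0$. Choose $\rho>0$ so that $a+z\in U$ for $\|z\|\leq\rho$. Then
$\psi\geq\eta$ on the sphere $\|z\|=\rho$, for some $\eta>0$. Let
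$\xi\in Z^*$ with $\|\xi\|<\eta/\rho$, and let $\ve>0$. Ekeland's
variational principle on the ball gives a point $z$ with
$\psi(z)-\xi(z)\leq0$ which minimizes $\psi-\xi+\ve\|\cdot-z\|$ there.
This point is not on the sphere, so $\|\psi'(z)-\xi\|\leq\ve$. Hence
$\xi\in\hat Z$. Thus $\hat Z=Z^*$, and $X$ is reflexive.

Suppose that $g'$ is $C$-Lipschitz near $a$ and near $b$. For small
$w$, the inequality $g(a+z)\geq\Phi(a+z,b+w)-g(b+w)$ gives
$\psi(z)\geq\Phi(z,w)-\frac C2\|w\|^2$. Hence, for small $z$ and $w$,
\[
 \psi(z)\geq\frac{\|z\|^2}{2C},\qquad
 \frac{\psi(z+w)+\psi(z-w)}2\leq\psi(z)+\frac C2\|w\|^2 .
\]
Iterating the second inequality and then using the first, we find that
the average of $\|\sum\pm z_i\|^2$ over all signs is at most
$C^2\sum\|z_i\|^2$, provided that $\sum\|z_i\|$ is small. By
homogeneity this restriction can be removed. So $X$ and $X^*$ have type
$2$, and $X$ has type $2$ and cotype $2$. By Kwapie\'n's
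theorem~\cite{kw}, $X$ is isomorphic to a Hilbert space.
\end{proof}

The assumptions $D=Z$ and $U\neq\emptyset$ are met in every Banach
space $X\neq\{0\}$. Take the duality map
$T=\partial(\frac12\|\cdot\|^2)$ and $h=\sigma_T$. Then
$\ell=\varphi_T\leq Q\leq u$, while
$\varphi_T(0,x^*)=\frac14\|x^*\|^2$.

\section{Application}

In this section $X=\R^n$ and $h=\sigma_T$, so that $\ell=\varphi_T$ and
$u=\sigma_T$. The graph of $T$ lies in $K$, where
Theorem~\ref{th:main} deals only with first derivatives. We now
determine how many more derivatives a fixed point can have there.

For $k\in\{1,2,\dots,\infty,\omega\}$, let $T_k$ be the set of points
of $T$ near which $T$ is the graph of a $C^k$ map with positive
definite derivative. The derivative need not be symmetric. We have
$a_{p_0}\in T_k$ if and only if $F$ is $C^k$ near $p_0$ and
$\|F'(p_0)\|<1$. Indeed, both conditions say that, near this point, $T$
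is an $n$-dimensional $C^k$ submanifold on whose tangent spaces $\pi$
is positive definite.

\begin{proposition}\label{pr:local}
Let $\rho>0$, and suppose that $|F(p)-F(p_0)|<\rho$ whenever
$|p-p_0|=\rho$. Then, for all $z$ near $a_{p_0}$,
\[
 \varphi_T(z)\leq\max\Big\{\pi(z),\
   \sup_{|p-p_0|\leq\rho}\Phi(z,a_p)-\pi(a_p)\Big\}.
\]
\end{proposition}
\begin{proof}
The sphere is compact and $F$ is $1$-Lipschitz. So there is $\delta>0$
with $|F(p)-F(p_0)|\leq|p-p_0|-\delta$ whenever $|p-p_0|\geq\rho$. Let
$z=\frac12(p',q')$, with $|p'-p_0|+|q'+F(p_0)|\leq\delta$. For such $p$
we get $|q'+F(p)|\leq|p'-p|$, that is, $\pi(z-a_p)\geq0$. Hence
$\Phi(z,a_p)-\pi(a_p)=\pi(z)-\pi(z-a_p)\leq\pi(z)$.
\end{proof}

\begin{theorem}\label{th:graph}
If a fixed point in $\ch(T)$ is $C^{k+1}$ near $a\in T$, then
$a\in T_k$. Conversely, if $T_k\neq\emptyset$, there is a fixed point
$g\in\ch(T)$ which is $C^{k+1}$ near every point of $T_k$ and analytic
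on $\Omega$, with $\dom g=\dom\varphi_T$ and
$\partial g=\partial\varphi_T$ on $K$.
\end{theorem}
\begin{proof}
Let $g=\J g\in\ch(T)$ be $C^{k+1}$ near $a=a_{p_0}$. The relation
$g(z)+g(w)=\Phi(z,w)$ is symmetric, and $R\nabla g(a)=a$. So
$R\nabla g$ is an involution near $a$. Hence $H=\nabla^2g(a)$ is
invertible, and thus positive definite. By \eqref{eq:moreau},
$\nabla E_g=I-2(I+\nabla g)^{-1}$ is $C^k$ near $(p_0,0)$. Its
derivative at that point is $I-2(I+H)^{-1}$, which has norm less than
$1$. By \eqref{eq:jet}, $a\in T_k$.

For the converse, fix $a=a_{p_0}\in T_k$ and put $v_0=(p_0,0)$. Let $G$
be given by \eqref{eq:G}, and let $G_2$ be its second order Taylor
polynomial at $v_0$. Let $\chi$ be smooth, radial, compactly supported
and equal to $1$ near $0$. For small $\tau>0$, the function
\[
 G_2+\chi\big((\cdot-v_0)/\tau\big)(G-G_2)
\]
is odd and $C^2$ on $Z$, and its Hessian has norm less than $1$. So it
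equals $E_j$ for some $j=\J j\geq\pi$. The function $j$ is $C^2$ near
$a$, $\nabla j(a)=Ra$, and $j(a_p)=\pi(a_p)$ for $p$ near $p_0$. For
those $p$ we have $\Phi(\cdot,a_p)-\pi(a_p)\leq\J j=j$.
Proposition~\ref{pr:local}, with $\rho$ small, gives $\varphi_T\leq j$
near $a$. In particular $a\in\inte D$. So $h_2$ is defined, and it is
continuous at $a$, with $h_2(a)=j(a)$.

Choose an open ball $B$ around $a$ on which
\[
 j\geq\varphi_T=\J\sigma_T,\qquad j\geq h_2-1=\J(h_2+1).
\]
Let $j_B$ equal $j$ on $B$ and $+\infty$ elsewhere. These inequalities,
together with $j=\J j$ and $\sigma_T\geq h_2=\J h_2$, show that
$\min\{\sigma_T,h_2+1,j_B\}$ satisfies \eqref{eq:pair}. Let
$g_a\in\ch(T)$ be a fixed point below this function. Applying $\J$ to
$g_a\leq h_2+1$ gives $g_a\geq h_2-1$. For $z$ near $a$, the point
$w=R\nabla j(z)$ lies in $B$, so
\[
 j(z)\geq g_a(z)\geq\Phi(z,w)-g_a(w)\geq\Phi(z,w)-j(w)=j(z).
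\]
Thus $g_a=j$ near $a$, and $E_{g_a}=E_j$ near $v_0$. Choose an open
ball $B_a$ centered at $v_0$ on which $E_{g_a}$ is strict, and such
that $a_p\in T_k$ whenever $(p,0)\in B_a$.

Choose a sequence $(a_i)$ in $T_k$ such that the balls $B_{a_i}$ cover
all the balls $B_a$, and put
\[
 E:=\tfrac12E_{h_2}+\sum_{i\geq1}2^{-i-1}E_{g_{a_i}},\qquad
 W:=V\cup\bigcup_iB_{a_i}.
\]
The functions averaged here are odd elements of $\ce$. They satisfy
\eqref{eq:jet} and differ from $E_{h_2}$ by at most $2$. So $E$ has the
same properties. At each point of $W$ one of them is strict, so $E$ is
strict on $W$. Apply Proposition~\ref{pr:smooth} with $\eta=1$, and
write $\tilde E=E_g$. Then $g$ is a fixed point in $\ch(T)$, and
$g\leq h_2+\frac32$ gives $\dom g=D$. Proposition~\ref{pr:transfer}
gives the remaining assertions.
\end{proof}

For strongly monotone maps we obtain a global statement.

\begin{corollary}\label{co:strong}
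Let $T:\R^n\to\R^n$ be strongly monotone and of class $C^k$, where
$k\in\{0,1,\dots,\infty,\omega\}$. Then $\ch(T)$ contains a finite
fixed point which is $C^{k+1}$ on $\R^n\times\R^n$, and which is real
analytic, with positive definite Hessian, outside the graph of $T$.
\end{corollary}
\begin{proof}
A continuous monotone map on $\R^n$ is maximal monotone. If $m>0$ is a
modulus of strong monotonicity, then
$\varphi_T(x,x^*)\leq\la x,x^*\ra+|x^*-T(x)|^2/(4m)$. So $D=Z$.
Distinct points $a,c\in T$ satisfy $\pi(a-c)>0$, so
Proposition~\ref{pr:local} applies for every $p_0$ and $\rho$. For
$a,c\in T$,
\[
 \Phi(z,c)-\pi(c)\leq\pi(a)+\Phi(z-a,a)+\|z-a\|\,\|c-a\| .
\]
Since $\rho$ is arbitrary and $\varphi_T\geq\pi$, it follows that
$\varphi_T$ is differentiable at each $a\in T$, with gradient $Ra$.

Let $z\in K$. As $\varphi_T$ is finite and $T$ is closed, the supremum
defining $\varphi_T(z)$ is attained at some $a\in T$. Then
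$\J\varphi_T(z)+\varphi_T(a)=\Phi(z,a)$. So
$Rz\in\partial\varphi_T(a)=\{Ra\}$, and $z=a$. Hence $K=T$ and
$\Omega=Z\setminus T$. For $k=0$, apply Theorem~\ref{th:main}(ii) and
(iv). For $k\geq1$ we have $T_k=T$, and we apply
Theorem~\ref{th:graph}; the function constructed there has positive
definite Hessian by Proposition~\ref{pr:transfer}.
\end{proof}

We end with the meaning of this result for enlargements. Each
$g\in\ch(T)$ defines an enlargement of $T$,
\[
 T_g^\ve(x):=\{x^*\,|\,g(x,x^*)\leq\la x,x^*\ra+\ve\},\qquad\ve\geq0 .
\]
As explained in \cite{sv}, the fixed points of $\J$ give the
enlargements which, like the $\ve$-subdifferential, are maximal with
respect to the property
\[
 x_1^*\in T_g^{\ve_1}(x_1),\ x_2^*\in T_g^{\ve_2}(x_2)\ \Rightarrow\
 \la x_1-x_2,x_1^*-x_2^*\ra\geq-(\ve_1+\ve_2).
\]
Let $T:\R^n\to\R^n$ be strongly monotone and merely continuous, let $g$
be given by Corollary~\ref{co:strong}, and let $\ve>0$. The convex
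function $g(x,\cdot)-\la x,\cdot\ra$ attains its minimum $0$ only at
$T(x)$. Elsewhere it is analytic, with nonzero gradient and positive
definite Hessian. So $T$ has a maximal additive enlargement whose
values, for all $x$ and all $\ve>0$, are compact convex bodies with
real analytic, positively curved boundaries.

We do not know whether, in an infinite dimensional Hilbert space, the
fixed point of Theorem~\ref{th:main} can always be chosen of class
$C^2$ on $\Omega$.

\end{document}
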